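# Optimal Equivariance Error under Data Symmetry: Squared Rates for Image Restoration without a Growth Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivariant networks are used in image restoration on the premise that nearly symmetric data have a nearly equivariant optimal restoration operator. Tan, Xie, Xu and Meng recently quantified this premise. Assuming quadratic growth of the objective, they bounded the mean squared equivariance error by $O(\varepsilon+h^2)$, where $\varepsilon$ is the symmetry error of the dataset and $h$ is the mesh size. We square this bound and remove the growth assumption. For finite-dimensional, identifiable models that are definable in an o-minimal structure, almost every dataset has error $O(\varepsilon^2+h^4)$ when the penalty is $C^3$. The rate is $O(\varepsilon^2+h^{2q})$ under smoothness of order $q$, and $O(\varepsilon^2+h^2)$ for nonsmooth penalties such as $|z|$. No convexity or constraint qualification is needed. For smooth convex penalties, known blur and a symmetric image distribution, the constants are independent of the number of images. All these exponents are optimal. Under the original hypotheses alone, we show that the original orders cannot be improved, and we find the optimal constant in front of $\varepsilon$.

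## 1. Introduction

Recovering an image from a blurred, noisy or downsampled observation requires prior information, and geometric symmetry is among the most widely used priors. Equivariant networks [5] build it into the architecture. This helps only if the operator to be learned is itself close to equivariant.

Celledoni et al. [3] showed that exactly invariant regularizers have equivariant proximal operators. Mesh-dependent equivariance errors of networks were estimated in [10, 15], and the statistical effect of imperfect symmetry was studied in [12]. The closest work is that of Tan, Xie, Xu and Meng [14]. They restore a whole dataset at once, requiring that its average regularizer change by at most $\varepsilon$ under a finite group. Their main theorem bounds the mean squared equivariance error of the resulting discrete operator by

$$\mathcal E_h\le Ch^2+\hat C\varepsilon. \tag{1.1}$$

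To our knowledge, this is the best bound available for the model. It leaves three questions open. (I) It assumes quadratic growth for a nonconvex problem, without a criterion for when growth holds. (II) It gives only $\sqrt\varepsilon+h$ in norm, although the objectives being compared differ by $O(\varepsilon+h^2)$. (III) It comes with no lower bound.

The square root is lost when objective values are converted into distances by quadratic growth. We avoid that step by regarding the optimal value as a function of the observed data. The value functions of the original and transformed problems differ by at most $\varepsilon$, and the gradient of their difference controls the equivariance defect. In a definable model this difference oscillates a bounded number of times along each line. Its gradient therefore has mean size $O(\varepsilon)$.

The tools behind this argument are classical. Bounding variation by counting intervals of monotonicity is standard in tame geometry [16]. Generic quadratic growth under linear perturbations is known [1, 9], and the quantitative form we use comes from the argument of Jensen's lemma [7, Lemma A.3]. Random linear terms were used in [13] to stabilize minimizers against perturbations with a small Lipschitz constant. The perturbation caused by a group transformation is small only in value, and only on a feasible set that shrinks with $\varepsilon$. Constraint qualifications, on which classical sensitivity theory [2] relies, may fail at $\varepsilon=0$.

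Our contributions are the following.

- **Squared Rates without a Growth Assumption.** For tame models and almost every dataset, $\mathcal E_h=O(\varepsilon^2+h^{2q})$ (Theorem 3.6). One may take $q=1$ in general and $q=2$ for $C^3$ penalties, with the same image regularity as in [14].
- **Uniformity in the Dataset Size.** For smooth convex penalties, known blur and a symmetric image distribution, the constants do not depend on the number of images. The order $\varepsilon^2$ is then exact unless the regularizer is invariant (Theorem 3.7).
- **Optimality.** Under the hypotheses of [14] alone, we reduce the leading constant $\hat C$ by a factor of six (Theorem 3.8). This constant and all the exponents are optimal, and neither "almost every" nor definability can simply be omitted from a squared bound (Theorem 4.1).
- **Risk of Equivariant Networks.** The fitting cost of equivariance drops from $O(\sqrt\varepsilon+h)$ to $O(\varepsilon+h^q)$ (Corollary 5.1).

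Section 2 describes the model. Section 3 proves the upper bounds, Section 4 the lower bounds, and Section 5 the risk bound. Auxiliary lemmas are proved in the appendices.

## 2. Mathematical Modeling

### 2.1. The Symmetry-Constrained Restoration Model

We use the model of [14]. Let $G$ be a group of finite order $T$ with identity $e$. For each sample $n=1,\dots,N$, let $g\mapsto A_n^g$ be a homomorphism into $GL_2(\mathbb R)$, so that $|\det A_n^g|=1$. For a tuple $r=(r_n)$ of functions on $\mathbb R^2$, put

$$(\pi_gr)_n(x)=r_n\big((A_n^g)^{-1}x\big),\qquad \|r\|^2=\frac1N\sum_{n}\|r_n\|_2^2 .$$

Convolutions and tensor products of tuples are taken componentwise. Each $\pi_g$ is unitary, and $\pi_g(k*r)=\pi_gk*\pi_gr$.

The admissible images $\mathcal X=\prod\mathcal X_n$ and blur kernels $\mathcal K=\prod\mathcal K_n$ form $G$-invariant classes. The observed dataset is $\hat r$. Images, blur kernels and the feature kernel $k^R$ are $C^2$ and vanish outside discs of radii $D_r$, $D_k$ and $D_R$, respectively. The same holds for transformed images and blur kernels. Put $L=2(D_r+D_k)$ and $L_R=2(D_r+D_R)$. The dataset-averaged regularizer is

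$$R[r]=\frac1{NL_R^2}\sum_n\int\rho\big(Ur_n(x)\big)\,dx,\qquad Ur_n(x)=\int k^R(x')\,r_n(x'-x)\,dx'.$$

The penalty $\rho\ge0$ is continuous with $\rho(0)=0$. It is $C^2$ outside a finite set, with $\rho'$ and $\rho''$ bounded on bounded sets. The feasible set is

$$\Omega_\varepsilon=\{r\in\mathcal X:\ |R[\pi_gr]-R[\pi_{g'}r]|\le\varepsilon\ \text{ for all }g,g'\in G\}.$$

**Continuous Problem.** Define

$$J_g(k,r)=\|\hat r-k*r\|^2+R[\pi_gr],\qquad F_g(r)=\min_{k\in\mathcal K}J_g(k,r),$$

and let $u_g$ minimize $F_g$ on $\Omega_\varepsilon$. The optimal restoration is $\Phi[\hat r]=u_e$. A change of variables gives $\Phi[\pi_g\hat r]=\pi_gu_g$. Hence the continuous equivariance error is

$$\mathcal E=\max_g\|\Phi[\pi_g\hat r]-\pi_g\Phi[\hat r]\|^2=\max_g\|u_g-u_e\|^2.$$

The constraint implies

$$|J_g-J_e|\le\varepsilon\quad\text{on }\mathcal K\times\Omega_\varepsilon. \tag{2.1}$$

**Discrete Problem.** A subscript $h$ means that integrals are replaced by midpoint sums of mesh $h$ on the centered windows of [14]. These have sides $L$ for images, $2D_k$ for blur kernels and $L_R$ for the regularizer, so they contain the supports of the integrands. With a fixed downsampling factor $s$, put

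$$J_g^h(k,r)=\|\pi_g\hat r-\pi_gk*_h\pi_gr\|_{sh}^2+R_h[\pi_gr].$$

This is $(sh)^2/N$ times the discrete objective of [14] for the transformed data. The discrete feasible set there consists of the samples of elements of $\Omega_\varepsilon$.

Let $u_g^h$ be the image component of a minimizer of $J_g^h$ on $\mathcal K\times\Omega_\varepsilon$. The discrete operator $\tilde\Phi$ sends the samples $\tilde\pi_g\hat Y$ of $\pi_g\hat r$ to the samples of $\pi_gu_g^h$. With $m_r=L/h$, the quantity in (1.1) is

$$\mathcal E_h=\max_g\frac1{Nm_r^2}\sum_n\big\|\tilde\Phi(\tilde\pi_g\hat Y_n)-\tilde\pi_g\tilde\Phi(\hat Y_n)\big\|_F^2=\max_g\frac{\|\pi_g(u_g^h-u_e^h)\|_h^2}{L^2}.$$

**Assumption 2.1 (Quadratic Growth [14]).** There is $\mu>0$ such that, for each $g$,

$$F_g(v)-F_g(u_g)\ge\mu\|v-u_g\|^2$$

for all $v\in\Omega_\varepsilon$ in a neighborhood of $u_g$. This neighborhood contains every $u_{g'}$ and every $u_g^h$ with $h\le h_0$. The admissible kernels and the components of $\pi_g\hat r$, $\pi_gu_g$, $\pi_gu_g^h$ and $\pi_gu_e^h$ are uniformly bounded in $C^2$.

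These conditions are among the hypotheses of [14, Theorem 3.6]. That theorem and [14, Theorem 3.3] give

$$\mathcal E_h\le Ch^2+\frac{6\varepsilon}{\mu L^2},\qquad \mathcal E\le\frac{2\varepsilon}{\mu}. \tag{2.2}$$

### 2.2. Tame Models

We replace Assumption 2.1 by conditions that involve neither the data nor the minimizers.

An o-minimal structure is a family of subsets of the spaces $\mathbb R^m$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. An example is $\mathbb R_{\rm an,exp}$, which contains the exponential function and restrictions of analytic functions to compact boxes. Sets and functions described by first-order formulas in definable objects are definable, and they are Borel. We use two standard facts [8].

- **(O1)** A definable function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$.
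- **(O2)** The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.

**Assumption 2.2 (Tame Model).**

1. The spans $V_n$ of $\mathcal X_n$ and $W_n$ of $\mathcal K_n$ are finite-dimensional. The class $\mathcal X$ is closed and $\Omega_0\neq\emptyset$. The class $\mathcal K$ is nonempty and compact, and its kernels have integral one.
2. For $k,k'\in W_n$ and $r,r'\in V_n$, the equality $k*r=k'*r'$ implies $k\otimes r=k'\otimes r'$.
3. The classes $\mathcal X,\mathcal K$ and the restrictions of $R$ to balls of $V=\prod V_n$ are definable in one o-minimal structure.

Condition 2 is the usual identifiability up to scaling in blind deconvolution [11].

**Lemma 2.3 (Examples).** *Condition 2 holds if the blur is known, that is, if $\mathcal K$ is a singleton. Given condition 1, condition 3 holds for semialgebraic classes in each of these cases:*

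- *$\rho$ is real-analytic;*
- *$\rho$ is semialgebraic, and $k^R$ and the admissible images are piecewise polynomial on finitely many polygons.*

This covers the three penalties named in [14], namely $z^2$, $\sqrt{1+z^2}-1$ and, for splines, $|z|$. It also covers nonconvex penalties such as $\log(1+z^2)$. For linear image classes, finite dimension is already implicit in the growth assumption.

**Lemma 2.4 (Growth Forces Finite Dimension).** *Let $\mathcal X$ be a linear space. For all $\varepsilon$ outside a countable set, quadratic growth on an $L^2$-neighborhood of $u_e$ in $\Omega_\varepsilon$ implies $\dim\mathcal X<\infty$. If $\rho$ is positively homogeneous, this holds for every $\varepsilon>0$.*

Thus, for such $\varepsilon$, Assumption 2.1 implies Assumption 2.2 whenever the image class is linear, the blur is known and normalized, and the penalty is analytic.

**Generic Datasets.** Let $E=\prod_n\operatorname{span}(W_n*V_n)$ and $d=\dim E$. Fix orthonormal coordinates on $E$, and let $y$ be the orthogonal projection of $\hat r$ onto $E$. A statement holds for *almost every dataset* if it holds whenever $y$ avoids a Lebesgue null set that depends only on the model. Such a statement holds almost surely when the data contain independent additive noise whose projection has a density.

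## 3. Equivariance Analysis

Assumption 2.2 is in force in Sections 3.1 and 3.2. The bounds hold for every choice of minimizers.

### 3.1. Analysis in the Continuous Domain

For $p=(k,r)$, write $Z(p)=k*r\in E$.

**Lemma 3.1 (Stability and Localization).**

(a) *There is $\kappa$ such that, for all $p,p'\in\mathcal K\times V$,*
$$\|r-r'\|+\|k\otimes r-k'\otimes r'\|\le\kappa\|Z(p)-Z(p')\|.$$

(b) *There is $h_0>0$ such that $J_g$ and $J_g^h$ attain their minima on $\mathcal K\times\Omega_\varepsilon$ for all $\varepsilon\ge0$ and $h\le h_0$. All minimizers satisfy $\|Z\|\le M$, where $M$ depends only on the model and a bound for $\max_n\|\hat r_n\|_\infty$.*

For a large integer $M$, consider the nonempty compact sets

$$S_\varepsilon=\{p\in\mathcal K\times\Omega_\varepsilon:\ \|Z(p)\|\le M\}.$$

Up to an additive constant independent of $g$ and $p$, the objective is

$$J_g(p;y)=\|y-Z(p)\|^2+R[\pi_gr].$$

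Let $\Delta(\varepsilon,y)$ be the maximum of $\|Z(p)-Z(p')\|$ over all $g$, all minimizers $p$ of $J_g(\cdot;y)$ on $S_\varepsilon$, and all minimizers $p'$ of $J_e(\cdot;y)$ on $S_\varepsilon$. Let $\mu(\varepsilon,y)$ be the largest $t\in[0,1]$ such that, for each $g$, some $p\in S_\varepsilon$ satisfies

$$J_g(p';y)-J_g(p;y)\ge t\|Z(p')-Z(p)\|^2\qquad\text{for all }p'\in S_\varepsilon. \tag{3.1}$$

If $t>0$, all minimizers have the same value of $Z$, so (3.1) holds at each of them. Both $\Delta$ and $\mu$ are definable functions of $(\varepsilon,y)$.

**Lemma 3.2 (Generic Growth).** *For a coordinate cube $Q\subset E$ of side $\ell$, and all $\varepsilon\ge0$ and $0<t\le1$,*
$$\big|\{y\in Q:\mu(\varepsilon,y)<t\}\big|\le 2TdM\ell^{d-1}t .$$

The next lemma is where the square root is gained.

**Lemma 3.3 (Mean Displacement of Minimizers).** *For every coordinate cube $Q\subset E$ there is $C_Q$ such that*
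$$\int_Q\Delta(\varepsilon,y)\,dy\le C_Q\,\varepsilon\qquad\text{for all }\varepsilon\ge0.$$

*Proof.* Put $v_g(\varepsilon,y)=\min_{S_\varepsilon}J_g(\cdot;y)$ and $\varphi_g=v_g-v_e$. By (2.1), $|\varphi_g|\le\varepsilon$.

Each $v_g(\varepsilon,\cdot)$ is locally Lipschitz, hence differentiable almost everywhere. If $p$ is a minimizer at $y$, the smooth function $J_g(p;\cdot)$ touches $v_g(\varepsilon,\cdot)$ from above at $y$. At a point of differentiability, every minimizer therefore satisfies $\nabla_yv_g=2(y-Z(p))$. It follows that, for almost every $y$,

$$2\Delta(\varepsilon,y)=\max_g\|\nabla_y\varphi_g\|\le\sum_g\sum_{i=1}^d|\partial_i\varphi_g|. \tag{3.2}$$

The set of $(\varepsilon,y)$ at which $\partial_i\varphi_g$ exists and is nonnegative is definable. So is the set at which it exists and is negative. Fix $\varepsilon$ and a line parallel to the $i$th axis. By (O2), each of the two sets meets this line in at most $\nu$ intervals or points, where $\nu$ is independent of $\varepsilon$ and of the line.

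On a compact subinterval of any of these intervals, the integral of $|\partial_i\varphi_g|$ is the absolute value of an increment of $\varphi_g$. It is therefore at most $2\varepsilon$. Hence the integral over the whole line is at most $4\nu\varepsilon$. Fubini's theorem and (3.2) give the claim with $C_Q=2Td\nu\ell^{d-1}$. ∎

**Theorem 3.4 (Continuous Equivariance Error).** *For almost every $y$ and every sufficiently large integer $M$, there are $\varepsilon_0>0$ and $K\ge1$ such that*

$$\Delta(\varepsilon,y)\le K\varepsilon\quad\text{and}\quad\mu(\varepsilon,y)\ge1/K \tag{3.3}$$

*for all $\varepsilon\in[0,\varepsilon_0]$. Consequently, for almost every dataset there is $C$ such that $\mathcal E\le C\varepsilon^2$ for all $\varepsilon\ge0$.*

*Proof.* Fix $M$. By (O1), the limits of $\Delta(\varepsilon,y)/\varepsilon$ and $\mu(\varepsilon,y)$ as $\varepsilon\downarrow0$ exist for every $y$.

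By Fatou's lemma and Lemma 3.3, the first limit is integrable on cubes, hence finite almost everywhere. If the second limit is zero, the indicator of $\{\mu(\varepsilon,y)<t\}$ tends to one for every $t>0$. By Fatou's lemma and Lemma 3.2, such $y$ occupy measure $O(t)$ in each cube, so they form a null set. The same two lemmas give $\Delta(0,y)=0$ and $\mu(0,y)>0$ almost everywhere. Taking the union of the exceptional sets over integers $M$ proves (3.3).

For a given dataset, choose $M$ as in Lemma 3.1(b). Lemma 3.1(a) gives $\|u_g-u_e\|\le\kappa K\varepsilon$ for $\varepsilon\le\varepsilon_0$. For $\varepsilon>\varepsilon_0$ it gives $\|u_g-u_e\|\le2\kappa M\le2\kappa M\varepsilon/\varepsilon_0$. ∎

Quadratic growth is thus a conclusion, with a constant that stays positive as the feasible set shrinks to $\Omega_0$.

### 3.2. Analysis in the Discrete Domain

For an integer $q\ge2$, call the problem *smooth of order $q$* if $\rho\in C^{q+1}$ and all images and kernels, including $\hat r$ and $k^R$, are $C^q$. By convention, every problem is smooth of order $1$. Order $2$ requires only $\rho\in C^3$.

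**Lemma 3.5 (Discretization Error).** *Let $d_g^h=J_g^h-J_g$.*

(a) *([14, Lemma 3.5 and Appendix F]; no tameness is needed.) If $k^R$ and the components of $\pi_g\hat r$, $\pi_gk$ and $\pi_gr$ have $C^2$ norms at most $B$, then $|d_g^h(k,r)|\le C_0h^2$. The constant depends only on $B$, $s$, $\rho$ and the support radii.*

(b) *If the problem is smooth of order $q\ge2$, then*
$$|d_g^h(p)-d_g^h(p')|\le Ch^q\|Z(p)-Z(p')\|$$
*on bounded subsets of $\mathcal K\times V$. The constant depends on the data only through a bound on their $C^q$ norms.*

(c) *If $\rho\in C^2$ and $\rho''$ is bounded, then $|d_g^h(k,r)|\le Ch^2(1+\|r\|^2)$ on $\mathcal K\times V$, uniformly for data bounded in $C^2$.*

We can now prove the main result.

**Theorem 3.6 (Discrete Equivariance Error).** *Let the model be tame and the problem smooth of order $q\ge1$.*

(a) *For almost every dataset there is $C$ such that, for all $\varepsilon\ge0$ and $h\le h_0$,*
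$$\mathcal E_h\le C\big(\varepsilon^2+h^{2q}\big).$$

(b) *Let $\hat r$ be random and bounded in $C^{\max(q,2)}$, and let its projection $y$ have a bounded density. There is a deterministic $C$ such that, for each $\varepsilon\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal E_h\le C\delta^{-2}\big(\varepsilon^2+h^{2q}\big)\qquad\text{for all }h\le h_0.$$

*Proof.* Choose $M$ as in Lemma 3.1(b), and suppose that (3.3) holds at $(\varepsilon,y)$. Let $p$ and $p^h$ minimize $J_g$ and $J_g^h$. Both lie in $S_\varepsilon$. From (3.1) and $J_g^h(p^h)\le J_g^h(p)$ we get

$$K^{-1}\|Z(p^h)-Z(p)\|^2\le J_g(p^h)-J_g(p)\le d_g^h(p)-d_g^h(p^h).$$

By Lemma 3.5, the right side is at most $2C_0h^2$. If $q\ge2$, it is also at most $Ch^q\|Z(p^h)-Z(p)\|$. For every $q\ge1$ we obtain $\|Z(p^h)-Z(p)\|\le CKh^q$. Apply this to $g$ and to $e$, and use $\Delta\le K\varepsilon$ and Lemma 3.1(a):

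$$\|u_g^h-u_e^h\|\le CK(\varepsilon+h^q). \tag{3.4}$$

Since $V$ is finite-dimensional, $\|w\|_h\le L\max_n\|w_n\|_\infty\le C\|w\|$ for $w\in V$. Hence $\mathcal E_h\le CK^2(\varepsilon^2+h^{2q})$.

For (a), Theorem 3.4 supplies (3.3) when $\varepsilon\le\varepsilon_0$. For larger $\varepsilon$, (3.4) follows from boundedness of the minimizers after enlarging $C$.

For (b), one $M$ serves all realizations, and $y$ lies in a fixed cube. Lemmas 3.2 and 3.3 and Markov's inequality show that (3.3) fails with probability at most $C/K$. Take $K=C/\delta$. ∎

The theorem allows nonconvex penalties, nonconvex image classes and unknown blur. Its constants depend on the model, including $N$. We next remove the dependence on $N$ for convex penalties.

### 3.3. Analysis for Symmetric Image Distributions

In this subsection all samples share the group action, a finite-dimensional linear image class $V_1$, and a known invariant blur $k$ of integral one. The constraint set is still nonconvex in general.

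**Theorem 3.7 (Bounds Independent of the Dataset Size).** *Let the problem be smooth of order $q\ge2$, and let $\rho$ be convex and real-analytic with $\rho''$ bounded. Let the $\hat r_n$ be i.i.d. and bounded in $C^q$. Suppose that their law is $G$-invariant and that their projections $y_n$ onto $k*V_1$ have a density.*

*There are $c,C,\varepsilon_0,h_0>0$, independent of $N$, such that with probability at least $1-C\exp(-cN)$, for all $\varepsilon\le\varepsilon_0$ and $h\le h_0$,*

$$\max_{g,n}\|u_{g,n}-u_{e,n}\|_2^2\le C\varepsilon^2,\qquad\mathcal E_h\le C(\varepsilon^2+h^{2q}).$$

*On the same event, $\mathcal E\ge c\varepsilon^2$ unless $R$ is $G$-invariant on $V_1$.*

*Proof.* **Step 1: a single image.** For $r\in V_1$, put

$$\bar R[r]=\frac1T\sum_gR[\pi_gr],\qquad f(r)=\big(R[\pi_gr]-\bar R[r]\big)_{g\in G}.$$

Let $H\subset\mathbb R^G$ be the span of the range of $f$. Its elements have coordinate sum zero. For $\lambda\in H$ with $|\lambda|<1/T$, define

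$$\ell_\lambda(r;y)=\|y-k*r\|_2^2+\bar R[r]+\langle\lambda,f(r)\rangle .$$

The last two terms equal $\sum_g(1/T+\lambda_g)R[\pi_gr]$, which is convex. Also $\|k*r\|_2^2\ge\alpha\|r\|_2^2$ for some $\alpha>0$. Thus $\ell_\lambda$ has a unique minimizer $w=w(\lambda,y)$, which is smooth by the implicit function theorem. The minimum value $\psi(\lambda,y)$ satisfies

$$\ell_\lambda(r;y)\ge\psi+\alpha\|r-w\|_2^2,\qquad\nabla_\lambda\psi=f(w),\qquad\nabla_\lambda^2\psi=-Df(w)(\nabla_r^2\ell_\lambda)^{-1}Df(w)^*. \tag{3.5}$$

Since $w(0,\pi_gy)=\pi_gw(0,y)$, invariance of the law gives $\mathbb E\nabla_\lambda\psi(0,y_1)=0$.

The optimality condition expresses $y$ as a smooth function of $w(0,y)$. Smooth maps between spaces of equal dimension send null sets to null sets, so $w(0,y_1)$ almost surely avoids any fixed null set. For $0\ne\lambda\in H$, the analytic function $\langle\lambda,f\rangle$ vanishes at $0$ but not identically. Its gradient therefore vanishes only on a null set. By (3.5), $\mathbb E\nabla_\lambda^2\psi(0,y_1)\preceq-3\beta I$ on $H$ for some $\beta>0$.

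**Step 2: concentration.** Let $\psi_N=\frac1N\sum_n\psi(\cdot,y_n)$. Choose $0<\tau\le1/(2T)$ so that $\nabla^2_\lambda\psi(\lambda,y)$ stays within $\beta$ of $\nabla^2_\lambda\psi(0,y)$ for $|\lambda|\le\tau$ and all $y$ in the bounded support of the law. By Hoeffding's inequality, with probability at least $1-C\exp(-cN)$,

$$|\nabla\psi_N(0)|\le\beta\tau/2,\qquad\nabla^2\psi_N\preceq-\beta I\ \text{ on }\{|\lambda|\le\tau\}.$$

We work on this event.

**Step 3: the constrained minimizers.** Let $P=\{z\in H:\max_gz_g-\min_gz_g\le1\}$ and $\varrho=\max_P|z|$. A tuple $r$ is feasible exactly when $z(r)=\frac1N\sum_nf(r_n)$ lies in $\varepsilon P$. The function

$$\chi_g(\lambda)=\min_{z\in\varepsilon P}\big(z_g-\langle\lambda,z\rangle\big)$$

is concave and $\varrho\varepsilon$-Lipschitz. Its supergradients are the negatives of the minimizing $z$.

On the sphere $|\lambda|=\tau$, the radial derivative of $\psi_N$ is at most $-\beta\tau/2$. If $\varrho\varepsilon<\beta\tau/2$, the maximizer $\lambda^g$ of $\psi_N+\chi_g$ on the ball is therefore interior. Hence $z^g=\nabla\psi_N(\lambda^g)$ lies in $\varepsilon P$ and attains $\chi_g(\lambda^g)$.

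The tuple $r^g=(w(\lambda^g,y_n))_n$ has $z(r^g)=z^g$, so it is feasible. Up to an additive constant,

$$F_g(r)=\frac1N\sum_n\ell_{\lambda^g}(r_n;y_n)+\big(z(r)_g-\langle\lambda^g,z(r)\rangle\big).$$

On $\Omega_\varepsilon$, both terms are minimized at $r^g$. Thus $u_g=r^g$, and (3.5) gives

$$F_g(r)-F_g(u_g)\ge\alpha\|r-u_g\|^2\qquad(r\in\Omega_\varepsilon). \tag{3.6}$$

Strong concavity gives $|\lambda^g-\lambda^e|\le|z^g-z^e|/\beta\le2\varrho\varepsilon/\beta$. Since $w$ is uniformly Lipschitz in $\lambda$, the bound for each image follows.

**Step 4: discretization.** The components of $u_g$ are uniformly bounded. Put $t_n=\|u_{g,n}^h-u_{g,n}\|_2$. Apply the single-image case of Lemma 3.5(b) when $t_n\le1$, and of Lemma 3.5(c) when $t_n>1$. With (3.6), this yields

$$\alpha\|u_g^h-u_g\|^2\le\frac CN\sum_n\big(h^qt_n+h^2t_n^2\big)\le Ch^q\|u_g^h-u_g\|+Ch^2\|u_g^h-u_g\|^2.$$

For small $h$ we get $\|u_g^h-u_g\|\le Ch^q$, and the bound on $\mathcal E_h$ follows as before.

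**Step 5: the lower bound.** If $R$ is not invariant, then $H\neq0$. The group preserves $H$ and permutes its coordinates transitively. Hence there is $m>0$ with $\min_Pz_g\le-m$ for all $g$.

In Step 2 we may require $\tau\le m/(4\varrho)$. Minimality of $z^g$ then gives $z_g^g\le-m\varepsilon+2\tau\varrho\varepsilon\le-m\varepsilon/2$. The coordinates of $z^e$ sum to zero, so $z_g^e\ge0$ for some $g$. For this $g$,

$$m\varepsilon/2\le|z^g-z^e|\le C\|u_g-u_e\|,$$

because $f$ is Lipschitz on bounded sets. ∎

### 3.4. The Optimal Constant under Quadratic Growth

We now drop tameness and return to the hypotheses of [14].

**Theorem 3.8 (Worst-Case Equivariance Error).** *Under Assumption 2.1,*

$$\mathcal E\le\frac\varepsilon\mu,\qquad\mathcal E_h\le\frac1{L^2}\Big(\sqrt{\varepsilon/\mu}+C_1h\Big)^2,\qquad C_1=\sqrt{8C_0/\mu}+\sqrt{2/3}\,LG_1.$$

*Here $C_0$ is from Lemma 3.5(a), and $G_1$ bounds the gradients of the images listed in Assumption 2.1.*

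*Proof.* Add the growth inequalities at $u_e$ and at $u_g$, and use (2.1):

$$2\mu\|u_g-u_e\|^2\le(F_e-F_g)(u_g)+(F_g-F_e)(u_e)\le2\varepsilon.$$

Growth and Lemma 3.5(a) give $\mu\|u_g^h-u_g\|^2\le2C_0h^2$. Hence $w=\pi_g(u_g^h-u_e^h)$ satisfies $\|w\|\le\sqrt{\varepsilon/\mu}+\sqrt{8C_0/\mu}\,h$.

The number $\|w\|_h$ is the norm of the piecewise constant interpolant of $w$. The components of $w$ are $2G_1$-Lipschitz, and the mean squared distance to the center of a cell is $h^2/6$. Therefore $\|w\|_h\le\|w\|+2G_1Lh/\sqrt6$. ∎

As $h\to0$, this bound is one sixth of the discrete bound in (2.2).

## 4. Optimality of the Error Bounds

All examples have $N=s=1$, $G=\{e,g\}$ and known blur. We take integer support radii and dyadic $h$, so that every grid lies in $h(\mathbb Z+\frac12)^2$.

**Theorem 4.1 (Lower Bounds).**

(a) *For each $\theta<1$ there are a tame model and $\mu>0$ such that, for every $\varepsilon>0$, some dataset satisfies Assumption 2.1 and has $\mathcal E\ge\theta\varepsilon/\mu$.*

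(b) *In the same model, $\mathcal E\ge c\varepsilon^2$ for all small $\varepsilon$ and all $y$ in an open set.*

(c) *There is a model satisfying conditions 1 and 2 of Assumption 2.2 in which $\mathcal E\ge c\varepsilon$ for all small dyadic $\varepsilon$ and all $y$ in an open set.*

(d) *There is a tame model with $\rho(z)=|z|$ and $\varepsilon=0$ in which, for a set of $y$ of positive measure, Assumption 2.1 holds and $\limsup_{h\to0}\mathcal E_h/h^2>0$.*

(e) *For each $q\ge2$ there is a tame model with the following property at $\varepsilon=0$. Every $y\in E$ is the projection of a dataset for which the problem is smooth of order $q$ and $\mathcal E_h\ge ch^{2q}/\log^4(1/h)$ for all small dyadic $h$.*

In (a)–(c), cluster points of discrete minimizers are continuous minimizers by Lemma 3.5(a). The same lower bounds therefore hold for $\liminf_{h\to0}L^2\mathcal E_h$.

*Proof.* **A model for (a)–(c).** Let $A^g$ exchange the coordinates, let $\rho(z)=z^2$, and let $k$ be smooth and radial. Choose a smooth $k^R$ whose Fourier modulus is not invariant under the exchange. By Plancherel's theorem, some smooth compactly supported $\phi_1$ of unit norm has $\beta_1=R[\phi_1]$ larger than $\beta_2=R[\phi_2]$, where $\phi_2=\pi_g\phi_1$.

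Translate $\phi_1$ far along the first axis. The two images then have disjoint supports, as do their blurs and their feature responses. Put $\alpha=\|k*\phi_1\|_2^2$ and $\gamma=\beta_1-\beta_2$. For $r=\xi_1\phi_1+\xi_2\phi_2$ and $\hat r=k*(a_1\phi_1+a_2\phi_2)$,

$$F_e(\xi)=\alpha|\xi-a|^2+\beta_1\xi_1^2+\beta_2\xi_2^2,\qquad f(\xi):=F_g(\xi)-F_e(\xi)=\gamma(\xi_2^2-\xi_1^2).$$

The constraint is $|f|\le\varepsilon$. In (a) and (b), let $\mathcal X=\operatorname{span}(\phi_1,\phi_2)$.

**(a)** Take $a_1=a_2>0$. The unconstrained minimizer of $F_e$ is $\xi_i=\alpha a_1/(\alpha+\beta_i)$. Choose $a_1$ so that $f(\xi)=\varepsilon$. Then $u_e=(\xi_1,\xi_2)$ and $u_g=(\xi_2,\xi_1)$, and growth holds globally with $\mu=\alpha+\beta_2$. Moreover,

$$\mathcal E=2(\xi_2-\xi_1)^2=\frac{2\varepsilon}{\gamma}\,\frac{\xi_2-\xi_1}{\xi_2+\xi_1}=\frac{\varepsilon}{\mu+\gamma/2}.$$

Scaling $k^R$ down makes $\gamma/\mu$ arbitrarily small.

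**(b)** Let $a$ be near $(1,-1)$. For $0\le t\le1$, the unconstrained minimizer of $F_e+tf$ is

$$w_t=\Big(\frac{\alpha a_1}{\alpha+\beta_1-t\gamma},\ \frac{\alpha a_2}{\alpha+\beta_2+t\gamma}\Big),$$

and $f(w_{1/3})>0>f(w_{2/3})$. For small $\varepsilon$, choose $t,t'\in[\frac13,\frac23]$ with $f(w_t)=\varepsilon$ and $f(w_{t'})=-\varepsilon$. Then

$$\begin{aligned}F_e(\xi)-F_e(w_t)&=t\,(\varepsilon-f(\xi))+Q_t(\xi-w_t),\\ F_g(\xi)-F_g(w_{t'})&=(1-t')(\varepsilon+f(\xi))+Q_{t'}(\xi-w_{t'}),\end{aligned} \tag{4.1}$$

where $Q_t,Q_{t'}$ are quadratic forms with eigenvalues in $[\alpha,\alpha+\beta_1]$. Hence $u_e=w_t$ and $u_g=w_{t'}$. Since $f$ is locally Lipschitz, $2\varepsilon\le C|u_g-u_e|$.

**(c)** Fix a small $\eta>0$ and consider points with $\xi_1>0>\xi_2$. Call such a point *even* if, for some $j\ge1$, $f=2^{-j}$ and $\xi_1$ is an even multiple of $\eta2^{-j/2}$. Call it *odd* if $f=-2^{-j}$ and $\xi_1$ is an odd multiple of $\eta2^{-j/2}$. Let $\mathcal X$ consist of these points, their images under $\pi_g$, and the set $\{f=0\}$. This class is closed and invariant.

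Take $a$ as in (b) and a small $\varepsilon=2^{-j}$. Some even point with $f=\varepsilon$ lies within $C\eta\sqrt\varepsilon$ of $w_t$. There the first expression in (4.1) is at most $C\eta^2\varepsilon<\varepsilon/6$. At a feasible point with $f\neq\varepsilon$ we have $f\le\varepsilon/2$, so the expression is at least $\varepsilon/6$. At the reflected points it exceeds a positive constant.

Thus $u_e$ is an even point with $f=\varepsilon$. Likewise, $u_g$ is an odd point with $f=-\varepsilon$. Hence $\mathcal E\ge\eta^2\varepsilon$.

**(d)** Let $\varphi$ be the centered cardinal B-spline of class $C^3$, and let $\Theta=\varphi*\varphi$. Take $A^g=\operatorname{diag}(-1,1)$ and

$$k(x)=\varphi(x_1)\varphi(x_2),\qquad k^R(x)=k(x_1-\tfrac13,x_2),\qquad r_c=(2x_1-c)k.$$

The class $\mathcal X=\{\pm r_c:c\in\mathbb R\}$ is invariant because $\pi_gr_c=-r_{-c}$. Writing $t=\frac13-x_1$, we have

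$$k*r_c=(x_1-c)\Theta(x_1)\Theta(x_2),\qquad Ur_c=(t-c)\Theta(t)\Theta(x_2).$$

So $R[\pm r_c]$ is even in $c$, and $\Omega_0=\mathcal X$. The model is tame by Lemma 2.3.

The data $\hat r=(bx_1-a)\Theta(x_1)\Theta(x_2)$ fill $E$. For bounded $a$, large $b$ and small $h$, all minimizers lie on the branch $+r_c$. On this branch $F_e=F_g$ is strongly convex in $c$, so Assumption 2.1 holds.

Let $\Gamma=\frac13-h(\mathbb Z+\frac12)$. Since $h$ is dyadic, $\Gamma$ is one of the sets $h(\mathbb Z\pm\frac16)$, and its distance from $-\Gamma$ is $h/3$. By (B.1), up to constants and errors $O(h^3)$ on bounded sets, $J_e^h$ and $J_g^h$ are the two functions

$$\alpha(c-a)^2+L_R^{-2}h\sum_{t\in\pm\Gamma}|t-c|\,\Theta(t),\qquad\alpha=\|\Theta\|_2^4.$$

Let $c^\pm(a)$ be their minimizers. By strong convexity, the true discrete minimizers differ from these by $O(h^{3/2})$.

Take $t\in\Gamma$ with $|t|\le\frac12$. The set $\{a:c^+(a)=t\}$ is an interval of length $h\Theta(t)/(\alpha L_R^2)\ge4\eta h$, for a fixed $\eta\in(0,\frac13)$. The sum over $-\Gamma$ is affine for $|c-t|\le\eta h$, so $\{a:|c^-(a)-t|\le\eta h\}$ has length $2\eta h$. Thus $|c^+-c^-|>\eta h$ on a part of the first interval of measure at least $2\eta h$.

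There are $1/h$ such intervals. They are disjoint and lie in a fixed bounded set. Hence the values of $a$ with $|c^+-c^-|>\eta h$ for infinitely many $h$ have measure at least $2\eta$. Since $r_c-r_{c'}=(c'-c)k$, the claim follows.

**(e)** Let $\rho(z)=z^2$, let $k=k^R=\phi$ be a smooth radial bump of integral one, and let $\mathcal X=\mathbb R\phi$. Let $A^g$ be the reflection with first row $\omega=(\frac35,\frac45)$. With $\psi=\phi*\phi$, put

$$\hat r=(b+w(x_1))\psi,\qquad w(t)=\sum_{i\ge1}a_i\cos(2\pi2^it),\qquad a_i=i^{-2}2^{-qi}.$$

Then $\hat r\in C^q$, and its projection ranges over $E=\mathbb R\psi$ as $b$ varies. Solving the scalar least-squares problems and using (B.1), we find that $u_e^h-u_g^h$ is $\phi$ times

$$\frac{\langle(w(x_1)-w(\omega\cdot x))\psi,\psi\rangle_h+O(h^{q+1})}{\|\phi*_h\phi\|_h^2+R_h[\phi]}.$$

The denominator has a positive limit. With $\chi=\psi^2$, Poisson summation gives

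$$\langle\cos(2\pi\zeta\cdot x),\chi\rangle_h=\sum_{m\in\mathbb Z^2}(-1)^{m_1+m_2}\hat\chi(m/h-\zeta).$$

Let $h=2^{-j}$, and take $\zeta=(2^i,0)$ or $\zeta=2^i\omega$. The two terms with $m=0$ cancel because $\hat\chi$ is radial. For $m\ne0$ we have $|m-h\zeta|\ge\frac15$, unless $\zeta=(2^i,0)$ with $i\ge j$ and $m=h\zeta$. By rapid decay of $\hat\chi$, the numerator equals

$$\hat\chi(0)\Big(-a_j+\sum_{i>j}a_i\Big)+O(h^{q+1}).$$

Since $\sum_{i>j}a_i\le a_j/3$ and $a_j=h^q/j^2$, the claim follows. ∎

By (a) and (d), neither order in (1.1) can be improved under Assumption 2.1 alone, and no $\varepsilon^2$ bound holds uniformly over all datasets. By (c), definability cannot be dropped from Theorem 3.6. By (b), (d) and (e), the exponents in that theorem are optimal.

## 5. Risk Analysis for Equivariant Networks

For ground-truth images $\hat X_n$, the empirical risk of a network $\Psi$ is

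$$\mathcal L(\Psi)=\frac1{Nm_r^2}\sum_n\|\hat X_n-\Psi(\hat Y_n)\|_F^2.$$

We keep the two idealizations used in [14, Theorem 4.2]. First, the trained unconstrained network $\Psi^*$ agrees with $\tilde\Phi$ on the training inputs and their transforms. Second, $\Psi_{EQ}^*$ minimizes $\mathcal L$ over a class containing the group average $\bar\Psi=\frac1T\sum_g\tilde\pi_g^{-1}\Psi^*\tilde\pi_g$. The excess risk obtained there is $O(\sqrt\varepsilon+h)$.

**Corollary 5.1 (Fitting Cost of Equivariance).** *In the setting of Theorem 3.6(a), or on the event of Theorem 3.7,*

$$\sqrt{\mathcal L(\Psi_{EQ}^*)}\le\sqrt{\mathcal L(\Psi^*)}+C(\varepsilon+h^q).$$

*Proof.* The outputs of $\Psi^*$ are the samples of $u_e^h$. Those of $\bar\Psi$ are the samples of $\frac1T\sum_gu_g^h$. By the triangle inequality,

$$\sqrt{\mathcal L(\Psi_{EQ}^*)}\le\sqrt{\mathcal L(\bar\Psi)}\le\sqrt{\mathcal L(\Psi^*)}+L^{-1}\max_g\|u_g^h-u_e^h\|_h .$$

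Apply (3.4), or Steps 3 and 4 of the proof of Theorem 3.7. ∎

For bounded baseline risk, the excess risk is therefore $O(\varepsilon+h^q)$ as $\varepsilon,h\to0$.

## 6. Conclusions

The order $\varepsilon+h^2$ is the worst case of symmetry-constrained restoration under quadratic growth. In tame models, almost every dataset satisfies the stronger bound $O(\varepsilon^2+h^{2q})$ without any growth assumption, and these exponents are optimal.

The constants in Theorem 3.6 are not explicit, and we prove independence of $N$ only in the setting of Theorem 3.7. Their growth with $N$ in blind or nonconvex models remains open.

## Appendix A. Proofs of Lemmas 2.3 and 2.4

*Proof of Lemma 2.3.* Compactly supported functions have entire Fourier transforms. Hence $k*r=0$ with $k\ne0$ forces $r=0$, which gives condition 2 for known blur.

If $\rho$ is analytic, it extends holomorphically near every compact interval. The responses of basis images are bounded and compactly supported, so $R$ is analytic on $V$. Its restrictions to balls are definable in $\mathbb R_{\rm an,exp}$.

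In the second case the responses are piecewise polynomial on finitely many polygons. Thus $\rho(Ur_n(x))$ is semialgebraic in $(r_n,x)$. Finite parameter integrals of globally subanalytic functions are sums of products of such functions and their logarithms ([6]; [4, Theorem 1.3]). So $R$ is again definable in $\mathbb R_{\rm an,exp}$. ∎

*Proof of Lemma 2.4.* The function $\sigma(r)=\max_{g,g'}|R[\pi_gr]-R[\pi_{g'}r]|$ is continuous on the separable space $\mathcal X$. Each of its local minimum values is its minimum on a member of a countable base, so there are only countably many such values. For homogeneous $\rho$, scaling shows that zero is the only one. For any other $\varepsilon$, the point $u_e$ is a limit of points $v$ with $\sigma(v)<\varepsilon$.

Suppose growth holds within distance $2t$ of $u_e$, and that $\mathcal X$ contains an infinite orthonormal sequence $w_j$. Let $k$ be optimal for $u_e$, and take $v$ as above with $\|v-u_e\|<t$. Since $w_j\rightharpoonup0$, the functions $k*w_j$ and $U\pi_gw_j$ tend to zero pointwise, with uniform bounds and fixed supports. Hence $v+tw_j$ is feasible for large $j$, and $J_e(k,v+tw_j)\to J_e(k,v)$. Growth gives

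$$J_e(k,v)-J_e(k,u_e)\ge\mu\lim_j\|v+tw_j-u_e\|^2\ge\mu t^2.$$

Letting $v\to u_e$ gives a contradiction. ∎

## Appendix B. Proofs of Lemmas 3.1 and 3.5

Let $q\ge2$, and let $\varphi\in C^q$ be supported in a fixed square. The Euler–Maclaurin formula in each variable has no boundary terms, so

$$\Big|h^2\sum_{x\in x_0+h\mathbb Z^2}\varphi(x)-\int\varphi\Big|\le Ch^q\|\varphi\|_{C^q}\qquad\text{for every }x_0. \tag{B.1}$$

For one sample, both terms of $J_g$ have the form $\int\sigma(b+B\tau)$ with $B$ linear:

- for the data term, $\sigma(z)=z^2$, $b=\pi_g\hat r_n$, $\tau=k_n\otimes r_n$ and $B\tau=-\pi_gk_n*\pi_gr_n$;
- for the regularizer, $\sigma=L_R^{-2}\rho$, $b=0$, $\tau=r_n$ and $B=U\pi_g$.

The corresponding term of $J_g^h$ is the midpoint sum of $\sigma(b+B_h\tau)$, where $B_h$ is the discretized linear map. If the images and kernels are $C^q$, applying (B.1) on a basis gives

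$$\|B\tau\|_{C^q}\le C\|\tau\|,\qquad\|B_h\tau-B\tau\|_\infty\le Ch^q\|\tau\|. \tag{B.2}$$

*Proof of Lemma 3.1.* (a) We use the compactness argument of [11]. Tensors of rank at most two form a closed cone in $W_n\otimes V_n$. By condition 2, the linear map induced by convolution vanishes nowhere on the unit sphere of this cone. Its norm is therefore bounded below there, which controls the tensor term. Since $\int k_n=1$, integrating out the first factor recovers $r_n$ linearly from $k_n\otimes r_n$. This controls $\|r-r'\|$.

(b) By (B.1) and (B.2) with $q=2$, and part (a) with $r'=0$,

$$\|\pi_gk*_h\pi_gr\|_{sh}^2\ge\|k*r\|^2-Ch^2\|k\otimes r\|^2\ge\tfrac14\|k*r\|^2$$

for small $h$. The regularizers are nonnegative, so both objectives are coercive on the closed feasible set, uniformly in $h$ and $\varepsilon$. Comparison with a fixed point of $\mathcal K\times\Omega_0$ gives $M$. ∎

*Proof of Lemma 3.5(b) and (c).* The derivative of the discretization error of one term, in a direction $\tau'$, is the midpoint sum of $\sigma'(b+B_h\tau)B_h\tau'$ minus $\int\sigma'(b+B\tau)B\tau'$.

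For bounded $\tau$, replacing $B_h$ by $B$ costs $O(h^q\|\tau'\|)$ by (B.2). Since $\sigma\in C^{q+1}$, the resulting integrand has $C^q$ norm $O(\|\tau'\|)$, and (B.1) bounds the remainder by $O(h^q\|\tau'\|)$. Thus the error is $Ch^q$-Lipschitz in $\tau$ on balls. Lemma 3.1(a) gives (b).

For (c), we have $\sigma(0)=\sigma'(0)=0$ and $\sigma''$ is bounded. Hence, for all $\tau$,

$$\|\sigma(b+B\tau)\|_{C^2}\le C(1+\|\tau\|^2),\qquad|\sigma(b+B_h\tau)-\sigma(b+B\tau)|\le Ch^2(1+\|\tau\|^2).$$

Apply (B.1) with $q=2$, and use compactness of $\mathcal K$ to bound $\|\tau\|$ by $C\|r_n\|_2$. ∎

## Appendix C. Proof of Lemma 3.2

We may assume $2tM<\ell$. Fix $g$, and let $Y$ be the set of $y$ for which (3.1) holds for some $p$. It is closed because $S_\varepsilon$ is compact.

For $w\in E$, choose a minimizer $p_w$ of $J_g(p;w)-t\|Z(p)\|^2$ on $S_\varepsilon$. Put $z_w=Z(p_w)$ and $y_w=w+tz_w$. For $p'\in S_\varepsilon$ and $z'=Z(p')$,

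$$J_g(p';y_w)-J_g(p_w;y_w)\ge t\big(\|z'\|^2-\|z_w\|^2\big)-2t\langle z_w,z'-z_w\rangle=t\|z'-z_w\|^2.$$

Thus $y_w\in Y$. Comparing the minimizers for $w$ and $w'$ gives $\langle w-w',z_w-z_{w'}\rangle\ge0$. Hence $\|y_w-y_{w'}\|\ge\|w-w'\|$.

Let $Q'$ be the cube concentric with $Q$ of side $\ell-2tM$. If $w\in Q'$, then $y_w\in Q$. So $Q'$ is the image of a subset of $Y\cap Q$ under a $1$-Lipschitz map, and

$$|Y\cap Q|\ge(\ell-2tM)^d\ge\ell^d-2dM\ell^{d-1}t.$$

A union bound over $g$ completes the proof. ∎
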